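# Whose Centrality Do Link Probabilities Predict?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasaratha (2020) shows that, under two spectral conditions, the eigenvector centralities of a random network are close in Euclidean norm to those computed from its link probabilities. We ask how central a given agent is under the same conditions. Our main theorem bounds her centrality in probability from both sides, up to an error of any chosen polynomial order. The bounds are two values of one deterministic function, at arguments that differ by logarithmic factors, and they can be far below the usual prediction. We apply the theorem to networks built from a growing number of identical, independent characteristics. (1) For well-connected agents, we find the exact exponent by which centrality falls short of the product of single-characteristic centralities. (2) With a majority and a minority on each characteristic and growing typical degrees, the shortfall begins at an explicit share of minority characteristics and is strictly convex beyond it. (3) In that model, when between-group links are sufficiently unlikely, raising the within-group link probability increases the share of centrality held by any fixed bottom fraction of agents. Link probabilities predict the opposite.

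## 1 Introduction

Researchers who cannot observe a network often estimate link probabilities and compute centralities from those instead. Dasaratha (2020) justifies this practice. If the matrix of link probabilities has a spectral gap and a large enough leading eigenvalue, the predicted and realized vectors of eigenvector centralities are close in Euclidean norm. In block models with finitely many groups, he shows that homophily increases inequality. When links depend on a fixed number of independent characteristics, he shows that centrality is a product with one factor per characteristic.

Consider a school in which friendship depends on race, language, neighborhood, religion and many other traits, so that no two students are alike. The product formula says that belonging to the minority on one more trait always lowers a student's centrality by the same percentage. Is this correct for a student who is in the minority on many traits? Is it correct for the median student? A Euclidean bound cannot say, because nearly all of the Euclidean norm belongs to a vanishing fraction of students.

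Both answers can be no, even when both spectral conditions hold and every student has polynomially many friends. Predicted centrality averages over all the friendships a student might have. That average can be dominated by friendships with very central students, none of which actually forms. Her real centrality then depends on the best contacts she does have, on their best contacts, and so on.

Our main theorem handles this problem for any link probabilities satisfying the two conditions. Centrality is a weighted count of walks. The appropriate prediction counts only a *diversified* family of walks, meaning one that relies on no set of links much more than the probability of those links warrants. The theorem has a counterpart for Katz-Bonacich centrality.

We then solve the model with many characteristics. With two groups per characteristic and growing typical degrees, the product formula is correct below an explicit share of minority characteristics. Above that share disadvantages compound, although characteristics enter link probabilities independently. Under strong homophily the typical agent is above the threshold. The comparative statics of inequality then change sign at every fixed quantile.

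Section 2 sets up the model and Section 3 gives the main theorem. Section 4 treats many characteristics, Section 5 treats homophily and inequality, and Section 6 concludes. Proofs are in the Appendix.

### 1.1 Related Literature

The closest paper is Dasaratha (2020), whose conditions and multicharacteristic model we use. His Lemma 2 gives agent-by-agent convergence in ratio for dense block models with finitely many groups. Avella-Medina, Parise, Schaub and Segarra (2020) and Bhattacharya, Chakrabarty and Hazra (2026) study centrality in samples from a fixed graphon. Martin, Zhang and Newman (2014) show how hubs can capture the leading eigenvector. Our assumptions exclude that mechanism.

A statistical literature bounds individual eigenvector entries. Abbe, Fan, Wang and Zhong (2020) give sup-norm expansions. Ke and Wang (2022) give node-specific bounds for the regularized Laplacian in mixed membership models with very unequal degrees. These results control deviations around the population eigenvector. We find the size of entries that are polynomially smaller than their population values, without restrictions on rank.

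Our application is the stochastic Kronecker graph of Leskovec et al. (2010), who record the product form of the expected eigenvector. Radcliffe and Young (2015) analyze its connectivity through a Markov chain on characteristics, which is our chain $K$ below. Liao, Xia, Niu and Xiao (2023) study its spectrum when the layer is nearly constant. Martin-Gutierrez, Cartier van Dissel and Karimi (2025) study intersectional inequality in social ties. We are not aware of earlier results on the realized centralities of typical agents in Kronecker graphs with a fixed layer.

Several tools are borrowed. Diversification is a weighted form of the spread condition from the theory of expectation thresholds (Talagrand 2010; Frankston, Kahn, Narayanan and Park 2021). The chain $Q$ is the maximal entropy chain of Parry (1964). The threshold in Section 5, and the nested fractional moments used to analyze it, parallel freezing in the generalized random energy model (Derrida 1985).

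## 2 Model

### 2.1 Random Networks

There are $n$ agents and a symmetric matrix $\bar A$ with entries in $(0,1]$. Each link $\{i,j\}$, including self-links, forms independently with probability $\bar A_{ij}$. The realized adjacency matrix is $A$.

Let $\lambda$ and $\bar\lambda$ be the largest eigenvalues of $A$ and $\bar A$, with non-negative unit eigenvectors $v$ and $\bar v$. We call $v_i$ the **centrality** of $i$ and $\bar v_i$ her **predicted centrality**. Katz-Bonacich centrality is $c=\sum_{t\ge0}\phi^tA^t\mathbf 1$ for $\phi>0$.

Let $\Delta=\max_i\sum_j\bar A_{ij}$. Dasaratha's conditions on a sequence of random networks are:

- **Non-vanishing spectral gap.** For a fixed $\delta\in(0,1)$, every other eigenvalue of $\bar A$ has absolute value at most $(1-\delta)\bar\lambda$.
- **Large enough eigenvalues.** $\bar\lambda^2/(\Delta\log n)\to\infty$.

Together they imply $\|v-\bar v\|_2\to0$ in probability.

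### 2.2 Notation

A walk of length $t$ is any sequence of agents $\gamma=(\gamma_0,\dots,\gamma_t)$, whether or not its links form. A **trail** is a walk that uses no link twice. For a set $S$ of potential links, $\bar A_S$ is the probability that all of them form and $A_S$ is the indicator of that event. For a trail, $\bar A_\gamma$ and $A_\gamma$ refer to its set of links.

"With high probability" means with probability tending to one. The agent $i$ may depend on $n$ arbitrarily, so our probability estimates are uniform over the agents they cover.

## 3 Centrality of an Individual Agent

Fix any $C\geq1$ and let $T=\lceil 2C\delta^{-1}\log n\rceil$. Let $\mathcal T_i$ be the set of trails of length $T$ from $i$, with weights
$$w(\gamma)=\bar\lambda^{-T}\bar A_\gamma\,\bar v_{\gamma_T}.$$
The total weight is at most $\bar v_i$. For $F\subseteq\mathcal T_i$, let $w(F)$ be its weight, and let $F[S]$ consist of the trails in $F$ that use every link in $S$.

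**Definition 1.** A family $F\subseteq \mathcal T_i$ is **$\kappa$-diversified** if
$$w(F[S])\le\kappa^{|S|}\,\bar A_S\,w(F)\qquad\text{for every non-empty }S.$$
Let $V_i(\kappa)$ be the largest weight of a $\kappa$-diversified family.

The function $V_i$ depends only on link probabilities. It is non-decreasing and at most $\bar v_i$.

**Theorem 1.** *Suppose the sequence has non-vanishing spectral gap and large enough eigenvalues. Let $\omega\to\infty$ arbitrarily slowly, and set*
$$V^-=V_i\big(1/(\omega\log n)\big),\qquad V^+=V_i(\omega\log n).$$
*Then for every $\epsilon\in(0,1)$:*

*(i) $v_i\ge(1-\epsilon)V^--n^{-C}$ with high probability.*

*(ii) $v_i\le V^+/\epsilon+n^{-C}$ with probability at least $1-\epsilon-o(1)$.*

*(iii) If $V^-\ge n^{-C}$ and $V^+/V^-\to1$, then $v_i/V^-\to1$ in probability.*

*The same conclusions hold for $c_i$ if the sequence has large enough eigenvalues and $\phi\bar\lambda\le1-\delta$. In that case $\mathcal T_i$ consists of all trails from $i$ of length $t\le T$, with weights $\phi^t\bar A_\gamma$.*

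Suppose $n^C\bar v_i\to\infty$. Then $V^-\sim\bar v_i$ is sufficient for $v_i/\bar v_i\to1$ in probability, and $V^+\sim\bar v_i$ is necessary. Some window between the two bounds is unavoidable, since an agent with bounded expected degree can have a centrality that stays random.

The proof has two steps. The first shows that, up to the error $n^{-C}$, every agent's centrality is close *in ratio* to a count of trails. The factor $\log n$ in the eigenvalue condition is just what this step needs. The second shows that a diversified family of trails delivers its expected weight, while the remaining trails rely on links that do not form.

**Counterexample.** The two spectral conditions allow the largest possible error about inequality.

**Example 1.** A core of $\lceil n^{1/4}\rceil$ agents is completely linked. Core-periphery links have probability $n^{-5/8}$, and links within the periphery have probability $n^{-7/8}$. The off-diagonal block of $\bar A$ has bounded norm, so the two non-zero eigenvalues are asymptotic to $n^{1/4}$ and $n^{1/8}$. Also $\Delta\sim n^{3/8}$. Both conditions hold, and every expected degree is at least $n^{1/8}$.

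A peripheral agent's predicted centrality is asymptotic to $n^{-5/8}$ times that of a core agent. The periphery therefore holds almost all predicted centrality and divides it equally. The predicted Gini coefficient tends to $0$.

Let $U$ consist of the core and its neighbors. With high probability $|U|=O(n^{5/8})$, and no peripheral agent has more than $2n^{1/8}$ peripheral neighbors. Summing $\lambda v=Av$ outside $U$ gives
$$n^{1/4}\sum_{i\notin U}v_i\le2n^{1/8}\|v\|_1 .$$
So $U$ holds almost all centrality, and the realized Gini coefficient tends to $1$ in probability.

## 4 Networks with Many Characteristics

Fix a symmetric $m\times m$ **layer** $P$ with entries in $(0,1]$. Let $d_a$ be its row sums, $\rho$ its largest eigenvalue and $u$ its positive unit eigenvector. An agent is a list $i=(i_1,\dots,i_k)\in\{1,\dots,m\}^k$ of characteristics. Thus $n=m^k$, and we let $k\to\infty$. Link probabilities and predicted centralities are
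$$\bar A_{ij}=\prod_{l=1}^kP_{i_lj_l},\qquad \bar v_i=\prod_{l=1}^k u_{i_l}.$$
The spectral gap is automatically non-vanishing. Eigenvalues are large enough exactly when
$$\rho^2>\max_a d_a,\tag{1}$$
which we assume from now on. This forces $\rho>1$ and $m\ge2$.

The **profile** $x^i$ of agent $i$ is the empirical distribution of her characteristics. We use two transition matrices,
$$K_{ab}=\frac{P_{ab}}{d_a},\qquad Q_{ab}=\frac{P_{ab}u_b}{\rho u_a}.$$
The chain $K$ describes an agent's typical neighbors. The chain $Q$ describes the neighbors who account for her predicted centrality.

A distribution $x$ is **well connected** if
$$\underline d(x):=\inf_{r\ge0}\sum_a(xK^r)_a\log d_a>0.$$
This says that the agent, her typical neighbor, that neighbor's typical neighbor, and so on, all have polynomial expected degree. If every $d_a>1$, every profile is well connected.

**Definition 2.** A **plan** of length $t$ from $x$ is a law $\xi$ of $(X_0,\dots,X_t)\in\{1,\dots,m\}^{t+1}$ with $X_0\sim x$. Its **cost** is its relative entropy with respect to the $Q$-chain started from $x$. It is **admissible** if, for every non-empty $J\subseteq\{1,\dots,t\}$,
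$$\sigma_J(\xi):=H\big((X_{r-1},X_r)_{r\in J}\mid X_0\big)+\sum_{r\in J}\mathbb E\log P_{X_{r-1}X_r}\ \ge\ 0,$$
where $H$ is Shannon entropy.

A plan describes how characteristics change along a walk. The expected number of realized copies of its steps in $J$ is about $e^{k\sigma_J}$, so admissibility says that no part of the walk is exponentially unlikely to exist.

Let $I_t(x)$ be the least cost of an admissible plan of length $t$ from $x$, and let $I(x)=\sup_tI_t(x)$.

**Theorem 2.** *Assume (1). On the well-connected distributions, $I$ is finite and convex. It vanishes at $x$ exactly when every initial segment of the $Q$-chain from $x$ is admissible. If $x^i\to x$ and $x$ is well connected, then*
$$\frac1k\log\frac{v_i}{\bar v_i}\to-I(x)\quad\text{in probability.}$$

So the product formula overstates the agent's centrality by a factor $n^{I(x)/\log m+o(1)}$. We next compute this penalty for a layer with homophily.

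## 5 Homophily and Inequality

Divide the $m$ values of each characteristic into a majority group $0$ of size $m_0$ and a minority group $1$ of size $m_1$, where $m_0>m_1\ge1$. Let $s=m_1/m$. Set $P_{ab}=p_s$ within groups and $P_{ab}=p_d$ between groups, with $0<p_d<p_s\le1$. We now index $d$ and $u$ by groups, so $d_0>d_1$. We assume
$$\rho^2>d_0\qquad\text{and}\qquad d_0^{1-s}d_1^{s}>1.\tag{2}$$
The first inequality is (1). The second says that the typical agent has polynomial expected degree.

### 5.1 Compounding Disadvantage

Let $y_i$ be the share of characteristics on which $i$ is in the minority, and let $z_*=u_1/u_0<1$. The product formula reads $\log\bar v_i=k\bar f(y_i)$, where
$$\bar f(y)=\log u_0+y\log z_*.$$

To describe realized centrality, put
$$N_0(z)=m_0p_s+m_1p_dz,\qquad N_1(z)=m_0p_d+m_1p_sz,$$
$$\Lambda(y,z)=(1-y)\log N_0(z)+y\log N_1(z),\qquad q=z\,\partial_z\Lambda,\qquad R=\Lambda-q\log z .$$
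These functions come from the identity
$$\sum_j\bar A_{ij}z^{ky_j}=e^{k\Lambda(y_i,z)}.\tag{3}$$
An agent with share $y$ expects about $e^{kR(y,z)}$ neighbors with share $q(y,z)$.

Let $Y=\{y\in[0,1]:\Lambda(y,1)>0\}$ be the interval of shares with growing expected degree. It contains $[0,s]$, and it is all of $[0,1]$ if $d_1>1$. For $y\in Y$ define
$$z(y)=\min\{z\in[z_*,1]:R(y,z)\ge0\},\qquad g(y)=q(y,z(y)).$$
Let $\rho_2=mp_s-\rho$ be the second eigenvalue of $P$. The threshold is
$$y_*=m_1u_1^2+\frac{\log\rho}{(1-\rho_2/\rho)\log(u_0/u_1)},\tag{4}$$
which may exceed one. Finally, define $f$ on $Y$ by
$$f(y)=\begin{cases}\bar f(y),&y\le y_*,\\ f(g(y))-\log\rho,&y>y_*.\end{cases}\tag{5}$$

**Theorem 3.** *Assume (2).*

*(i) The recursion (5) terminates. The function $f$ is continuously differentiable and concave. For $y>y_*$ it is strictly concave and strictly below $\bar f$.*

*(ii) If $y_i$ stays in a compact subset of $Y$, then with high probability*
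$$\log v_i=kf(y_i)+O(\log k).$$

*(iii) If $\limsup y_i<y_*$, then $v_i/\bar v_i\to1$ in probability.*

Part (ii) determines centrality up to a power of $\log n$. The recursion has a simple reading. Above the threshold, $g(y)$ is the lowest minority share the agent can expect to find among her neighbors, and her centrality is that of such a neighbor divided by $\bar\lambda$. Strict concavity says that each further increase in her minority share costs more than the last.

For example, take $m_0=2$, $m_1=1$, $p_s=0.97$ and $p_d=0.07$. Then $\rho=1.95$, $z_*=1/7$, and every expected degree is at least $1.11^k$. The product formula fails above $y_*\approx0.686$.

### 5.2 Relative Inequality

For $\alpha\in(0,1)$, let $S_\alpha$ be the share of total centrality held by the $\lfloor\alpha n\rfloor$ least central agents. This is the Lorenz curve at $\alpha$.

**Corollary 1.** *Assume (2). The empirical distribution of $(\log v_i-kf(s))/\sqrt k$ converges in probability to the centered normal law with variance $s(1-s)f'(s)^2$. For each fixed $\alpha\in(0,1)$,*
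$$\frac1k\log S_\alpha\to f(s)+\log m-\log\|u\|_1\quad\text{in probability.}$$

When $s>y_*$, log centrality therefore has a lower median and a larger limiting variance than predicted. This is the relevant case under strong homophily.

**Proposition 1.** *Fix $m_0,m_1,p_s$ with $m_0^{1-s}m_1^sp_s>1$, and let $\Gamma=\log(m_0/m_1)/\log(m_0p_s)$. As $p_d\to0$, condition (2) eventually holds, $y_*\to0$, and*
$$\frac{\bar f(s)}{\log(1/p_d)}\to-s,\qquad \frac{f(s)}{\log(1/p_d)}\to-\int_0^s\frac{dy}{1-\Gamma y}.$$

The first limit does not depend on $p_s$, while the second is strictly increasing in it. This gives the reversal.

**Corollary 2.** *Fix $p_s<p_s'\le1$ with $m_0^{1-s}m_1^sp_s>1$, and use primes for the network with within-group probability $p_s'$. For every sufficiently small $p_d>0$:*

*(i) $\bar v$ Lorenz dominates $\bar v'$ for every $k$. That is, every bottom share is predicted to be at least as large under $p_s$ as under $p_s'$.*

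*(ii) There is $\epsilon>0$ such that, for each fixed $\alpha\in(0,1)$, we have $S'_\alpha\ge n^{\epsilon}S_\alpha$ with high probability.*

If $m_1p_s>1$, every agent in both networks has polynomial expected degree, so the reversal does not rely on isolated agents. A typical agent reaches the center through a chain of people, each slightly more advantaged than the one before. Consecutive people in the chain are in the same group on most characteristics. Raising $p_s$ makes such links more plentiful and so shortens the chain.

The corollary is consistent with Proposition 1 of Dasaratha (2020), which fixes the number of groups. It compares fixed quantiles, where both shares vanish as $n$ grows. It does not assert Lorenz dominance at the very top of the distribution.

## 6 Conclusion

Link probabilities can predict the vector of centralities well in Euclidean norm while mispredicting almost every agent by a polynomial factor. Three consequences seem useful.

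- Large expected degrees and a spectral gap do not justify computing log centralities or Lorenz curves from link probabilities. Theorem 1 gives the additional condition to check.
- Interaction effects between characteristics in log centrality need not indicate any interaction in link formation.
- Density affects the distribution of centrality. Rescaling $P$ leaves every predicted centrality unchanged, but it moves the threshold (4).

## A Proofs

### A.1 Individual agents

For $F\subseteq\mathcal T_i$ let $Z_F=\sum_{\gamma\in F}w(\gamma)A_\gamma/\bar A_\gamma$, so that $\mathbb EZ_F=w(F)$. Write $Z_i=Z_{\mathcal T_i}$.

**Lemma 1.** *Let a network $A$ have maximum row sum $D$ and largest eigenvalue $\lambda>0$, and put $\beta=D/\lambda^2$. Suppose $0<\psi\le1/\lambda$, and $h\ge0$ satisfies $\psi Ah\le h$. Consider the possibly killed Markov chain on $\{j:h_j>0\}$ with transitions $M_{jl}=\psi A_{jl}h_l/h_j$. From any starting point, the probability that it repeats a link within $T$ steps is at most $2T\beta+T^2\beta^2$.*

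*Proof.* For $r\ge1$, every entry of $\psi^rA^r$ is at most $\beta$. For $r=1$ this holds because $\lambda\le D$. For $r\ge2$ it holds because $(A^r)_{jl}=\langle Ae_j,A^{r-2}Ae_l\rangle\le D\lambda^{r-2}$.

Suppose the chain is at $j$. The probability that it crosses a link, takes $r$ further steps, and then crosses that link backwards is
$$\sum_lM_{jl}(M^r)_{ll}M_{lj}\le\psi^2\sum_lA_{jl}\,\psi^r(A^r)_{ll}.$$
For a second crossing in the same direction, the probability is
$$\sum_lM_{jl}(M^r)_{lj}M_{jl}\le\psi\sum_lM_{jl}\,\psi^r(A^r)_{lj}.$$
Each bound is at most $\beta$ if $r=0$ and at most $\beta^2$ if $r\ge1$. Sum over the pairs of crossing times. ∎

**Lemma 2.** *Under the assumptions of Theorem 1, there is $\epsilon_n\to0$ such that, with high probability, $|Z_i-v_i|\le\epsilon_n(v_i+n^{-C})$ for all $i$. The same holds for $c_i$ with the Katz-Bonacich weights.*

*Proof.* Let $W=A-\bar A$ and $\eta=\sqrt\Delta/\bar\lambda$, so $T\eta^2\to0$. Since $\bar\lambda\le\Delta$, we have $\Delta/\log n\to\infty$ and $1/\bar\lambda\le\eta^2$.

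Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13) prove the following. If a symmetric matrix $W$ has independent centered entries on and above the diagonal, bounded by one, and the variances in each row sum to at most $\Delta$, then
$$\Pr(\|W\|\ge5\sqrt\Delta+t)\le ne^{-t^2/c_0}$$
for a universal constant $c_0$. Hence $\|W\|\le6\eta\bar\lambda$ with high probability. By the Chernoff bound, $D\le2\Delta$ with high probability. On these events $\lambda\sim\bar\lambda$ and $\beta=O(\eta^2)$, so the bound in Lemma 1 is $o(1)$.

*Eigenvector centrality.* By Weyl's inequality, the other eigenvalues of $A$ have absolute value at most $(1-\delta/2)\lambda$. Projecting $(\lambda-\bar A)v=Wv$ on the orthogonal complement of $\bar v$ gives $\|v-\bar v\|_2=O(\eta)$. Moreover,
$$(\lambda-\bar\lambda)\langle\bar v,v\rangle=\bar v^\top W\bar v+\bar v^\top W(v-\bar v).$$
The first term has mean zero and variance at most $2$, and the second is $O(\eta^2\bar\lambda)$. So $\lambda/\bar\lambda=1+O_P(\eta^2)$, and $(\lambda/\bar\lambda)^T\to1$ in probability.

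Lemma 1 with $\psi=1/\lambda$ and $h=v$ gives, uniformly in $i$,
$$\lambda^{-T}\sum_{\gamma\in\mathcal T_i}A_\gamma v_{\gamma_T}=(1-o(1))v_i.$$
If $v_i=0$, both sides vanish because $A^Tv=\lambda^Tv$. Let $e$ be the vector with entries $|v_j-\bar v_j|$. Replacing $v_{\gamma_T}$ by $\bar v_{\gamma_T}$ changes the left side by at most
$$\lambda^{-T}(A^Te)_i\le v_i\langle v,e\rangle+(1-\delta/2)^T\|e\|_2=O(\eta)\,(v_i+n^{-C}).$$
Replacing $\lambda^{-T}$ by $\bar\lambda^{-T}$ proves the claim.

*Katz-Bonacich centrality.* With high probability $\phi\lambda\le1-\delta/2$, so $\|c\|_2\le2\sqrt n/\delta$. Apply Lemma 1 with $\psi=\phi$ and $h=c$. The chain is killed at $j$ with probability $1/c_j$. Started from $i$, its whole trajectory therefore equals a given realized walk of length $t$ with probability $\phi^t/c_i$.

Thus $Z_i/c_i$ is the probability that the trajectory is a trail of length at most $T$. The probability of taking $T$ or more steps is $\phi^T(A^Tc)_i/c_i\le n^{-C}\|c\|_2\to0$. Hence $Z_i/c_i\to1$ uniformly in $i$. ∎

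**Proof of Theorem 1.** By Lemma 2, it suffices to estimate $Z_i$. The argument is the same for both centralities.

(i) Let $F$ be $\kappa$-diversified with $\kappa=1/(\omega\log n)$ and $w(F)=V^-$. Trails with no common link contribute independent terms to $Z_F$. Trails whose set of common links is $S\neq\emptyset$ contribute covariance at most $w(\gamma)w(\gamma')/\bar A_S$. Therefore
$$\operatorname{Var}Z_F\le\sum_{S\ne\emptyset}\frac{w(F[S])^2}{\bar A_S}\le w(F)\sum_{S\neq\emptyset}\kappa^{|S|}w(F[S])\le w(F)^2\big((1+\kappa)^T-1\big).$$
Since $\kappa T\to0$, Chebyshev's inequality gives $Z_i\ge Z_F\ge(1-o(1))V^-$ with high probability.

(ii) Let $\kappa=\omega\log n$ and $F_0=\mathcal T_i$. As long as $w(F_r)>n^{-C-1}$ and $F_r$ is not $\kappa$-diversified, choose a violating set $S_r$ and put $F_{r+1}=F_r\setminus F_r[S_r]$. This deterministic process stops at a family $F$ with $w(F)\le V^++n^{-C-1}$. At each step,
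$$\kappa\bar A_{S_r}\le1-\frac{w(F_{r+1})}{w(F_r)}.$$
Bound the right side by $\log(w(F_r)/w(F_{r+1}))$, except at the last step, where we bound it by $1$. As $w(F_0)\le\sqrt n/\delta$, the sum telescopes to give $\sum_r\bar A_{S_r}=O(\log n)/\kappa\to0$.

So with high probability no $S_r$ forms entirely, and then $Z_i=Z_F$. Markov's inequality for $Z_F$ gives (ii).

(iii) Take $F$ from (ii). The non-negative variable $Z_F/V^-$ has mean at most $1+o(1)$. By the proof of (i), it is at least $1-o(1)$ with high probability. It therefore converges to $1$ in probability. ∎

### A.2 Many characteristics

All centralities estimated below are at least $e^{-O(k)}$. We choose $C$ large enough that the error $n^{-C}$ is negligible. Note that $T=O(k)$, and that Theorem 1(i) applies with $V^-=V_i(k^{-2})$.

The **type** of a tuple $(i,j^1,\dots,j^t)$ of agents is the empirical distribution of the $k$ columns $(i_l,j^1_l,\dots,j^t_l)$. We use the standard estimates (Csiszár and Körner 2011, Chapter 2). For fixed $t$ there are $k^{O(1)}$ types. Given $i$, the number of tuples of a feasible type lies between $k^{-O(1)}e^{kH}$ and $e^{kH}$, where $H=H(X_1,\dots,X_t\mid X_0)$.

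Consider the walk from $i$ with transition matrix $Q^{\otimes k}$. It follows a given $\gamma\in\mathcal T_i$ with probability $w(\gamma)/\bar v_i$. By the estimates above, its first $t$ steps have a given feasible type $\xi$ with probability $e^{-k\operatorname{cost}(\xi)+O(\log k)}$.

Conditional entropy is concave in the joint law. So each $\sigma_J$ is concave, the cost is convex, and both are continuous. The **rate** of step $r$ of a plan is
$$H(X_r\mid X_0,\dots,X_{r-1})+\mathbb E\log P_{X_{r-1}X_r}.$$
By the chain rule, and because conditioning reduces entropy, $\sigma_J$ is at least the sum of the rates of the steps in $J$. In particular, a plan with non-negative rates is admissible, and the $K$-chain from a well-connected $x$ has every $\sigma_J\ge\underline d(x)$.

Call $x$ **$\nu$-safe** if every step of the $Q$-chain from $x$ has rate at least $\nu$, that is,
$$\log\rho+\sum_a(xQ^r-xQ^{r+1})_a\log u_a\ge\nu\quad\text{for all }r\ge0.$$
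These expressions are Lipschitz in $x$, uniformly in $r$, and so is $\underline d$. The stationary law $\pi=(u_a^2)_a$ of $Q$ is $(\log\rho)$-safe.

**Lemma 3.** *Fix $t\ge1$ and $\nu>0$. There is a constant $L$ such that the following holds for large $k$. If $\underline d(x^i)\ge\nu$, and $\xi$ is an admissible plan of length $t$ from $x^i$ whose last marginal is $\nu$-safe, then*
$$V_i(k^{-2})\ge k^{-L}e^{-k\operatorname{cost}(\xi)}\bar v_i.$$
*If instead $x^i$ is itself $\nu$-safe, then $V_i(k^{-2})\ge(1-o(1))\bar v_i$.*

*Proof.* We turn the plan into a type, follow that type for $t$ steps, and follow $Q^{\otimes k}$ afterwards.

Mix $\xi$ with the $K$-chain from $x^i$, giving the latter weight $L_2(\log k)/k$. Round the result to a type $\xi'$ with first marginal $x^i$, changing each probability by at most $1/k$. Rounding changes entropies by $O((\log k)/k)$, with a constant independent of $L_2$. So for any given $L_1$, a large enough $L_2$ yields
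$$\sigma_J(\xi')\ge L_1\frac{\log k}{k}\ \text{ for all }J,\qquad \operatorname{cost}(\xi')\le\operatorname{cost}(\xi)+O\Big(\frac{\log k}k\Big).$$
The last marginal of $\xi'$ is $(\nu-o(1))$-safe. Also, $\xi'$ gives positive mass to every sequence beginning with the most common value in $i$. The $t+1$ agents on a walk of type $\xi'$ are therefore distinct.

Run the $Q^{\otimes k}$-walk from $i$ for $T$ steps, conditioned on the event $E$ that its first $t$ steps have type $\xi'$. Call a later step from $j$ to $j'$ *light* if $Q^{\otimes k}_{jj'}\le e^{-\nu k/2}\bar A_{jj'}$. Let $F$ consist of the trails in $E$ whose later steps are all light.

Given $\gamma_t$, the value of $\log(\bar A_{jj'}/Q^{\otimes k}_{jj'})$ at any later step is a sum of $k$ independent bounded terms, with mean at least $(\nu-o(1))k$. By Hoeffding's inequality, all later steps are light with high probability. The probability that some light step repeats an earlier link is at most $T^2e^{-\nu k/2}$. Hence $\Pr(F\mid E)\to1$, and $w(F)=(1-o(1))\Pr(E)\bar v_i$ is as large as claimed.

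It remains to check diversification. There are at most $(2T)^{|S|}$ ways to assign distinct times and directions to the links of $S$. Fix an assignment that occurs in $F$, and let $J$ be its set of times up to $t$.

By symmetry among the coordinates on which $i$ has the same value, the tuple $(\gamma_{r-1},\gamma_r)_{r\in J}$ is uniform among tuples of its type, given $E$. If $J\neq\emptyset$, the probability that it takes the assigned value is thus at most $k^{O(1)}e^{-k\sigma_J(\xi')}$ times the product of the corresponding link probabilities. Choose $L_1$ so that this factor is at most $k^{-4t}\le k^{-4|J|}$.

Each later assigned step is light. Its conditional probability given the past is therefore at most $k^{-4}$ times its link probability. So for large $k$,
$$\frac{w(F[S])}{w(F)}\le2\,(2Tk^{-4})^{|S|}\bar A_S\le k^{-2|S|}\bar A_S .$$

For the last statement of the lemma, use the same argument with $t=0$ and no conditioning. ∎

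**Proof of Theorem 2.** The well-connected distributions form a convex set. On it the minimum defining $I_t$ is attained, since the admissible plans form a compact set containing the $K$-chain. Convexity follows by mixing plans. The description of the zero set follows because only the $Q$-chain has zero cost.

*Finiteness.* Let $\mu_0$ and $\mu_1$ be the stationary laws of a pair of consecutive states under $K$ and $Q$. Both are symmetric. Their rates are at least $\underline d(x)>0$ and equal to $\log\rho>0$, respectively. By concavity, every mixture $\mu_\alpha=(1-\alpha)\mu_0+\alpha\mu_1$ has positive rate. Let $K_\alpha$ be its transition matrix and $\pi_\alpha$ its marginal, which is stationary for $K_\alpha$.

By compactness, there is $\epsilon>0$ such that a $K_\alpha$-step from any law within $\ell^1$ distance $\epsilon$ of $\pi_\alpha$ has positive rate. Such steps contract the distance to $\pi_\alpha$. From $x$, run $K_0$ until the law is within $\epsilon/2$ of $\pi_0$. Then raise $\alpha$ by $\epsilon/4$ (or to $1$), run $K_\alpha$ until the law is within $\epsilon/2$ of $\pi_\alpha$, and repeat. All rates are positive. After finitely many steps we use $K_1=Q$, which costs nothing. So $I(x)<\infty$.

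*Upper bound.* Fix $t$ and $\epsilon>0$. Consider a set $J$ and a type of $(i,(\gamma_{r-1},\gamma_r)_{r\in J})$ with $\sigma_J<-\epsilon$. The expected number of tuples of this type whose $|J|$ links are distinct and all form is at most $e^{-\epsilon k}$. By a union bound, with high probability the first $t$ steps of every realized trail from $i$ have a type with all $\sigma_J\ge-\epsilon$.

Let $I_{t,\epsilon}$ be the least cost of a plan that has all $\sigma_J\ge-\epsilon$ and starts within $\epsilon$ of $x$. For large $k$, the trails with such initial types have total weight at most $k^{O(1)}e^{-kI_{t,\epsilon}}\bar v_i$. By compactness, $I_{t,\epsilon}\to I_t(x)$ as $\epsilon\to0$. Apply Markov's inequality and Lemma 2. Since $t$ and $\epsilon$ were arbitrary, the upper bound follows.

*Lower bound.* Take an optimal plan of large length $N$, with marginals $x_r$. By the chain rule its cost is $\sum_r\epsilon_r\le I(x)$, where $\epsilon_r\ge0$ is the conditional relative entropy of step $r$. Convexity and Pinsker's inequality give $\|x_r-x_{r-1}Q\|_1\le\sqrt{2\epsilon_r}$.

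The positive matrix $Q$ contracts $\ell^1$ distances between distributions by a factor $\vartheta<1$. So $\|x_r-\pi\|_1\le\vartheta\|x_{r-1}-\pi\|_1+\sqrt{2\epsilon_r}$, and summing gives
$$\sum_{r=1}^N\|x_r-\pi\|_1\le\frac{2+\sqrt{2NI(x)}}{1-\vartheta}.$$
For large $N$, some $x_t$ is therefore close enough to $\pi$ to be $(\frac34\log\rho)$-safe. Truncate the plan at $t$. It remains admissible, with cost at most $I(x)$.

Mixing in a small multiple of the $K$-chain makes every $\sigma_J$ strictly positive, at arbitrarily small extra cost. Now replace the first marginal by $x^i$, keeping the conditional laws given $X_0$ (chosen arbitrarily where $x_a=0$). By continuity, for large $k$ the new plan is admissible, its cost has changed by $o(1)$, and its last marginal is $(\frac12\log\rho)$-safe. Lemma 3 and Theorem 1(i) complete the proof. ∎

### A.3 Homophily

**Proof of Theorem 3.**

*Step 1: Basic properties.* The eigenvector equations are $N_0(z_*)=\rho$ and $N_1(z_*)=\rho z_*$. The ratio $zN_0(z)/N_1(z)$ is strictly increasing. It equals $1$ at $z_*$ and $d_0/d_1>1$ at $1$, which confirms that $z_*<1$.

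The function $q$ is strictly increasing in $z$. It is affine in $y$, with slope in $(0,1)$ because $p_s>p_d$. The maps $q(\cdot,z_*)$ and $q(\cdot,1)$ describe the evolution of the minority share under $Q$ and $K$. Their fixed points are
$$y_Q=m_1u_1^2,\qquad y_K=\frac{m_1d_1}{m_0d_0+m_1d_1}<s,$$
and the first map has slope $\rho_2/\rho$. Since $\Lambda(y,z_*)=\log\rho+y\log z_*$,
$$R(y,z_*)=\log\rho-(1-\rho_2/\rho)(y-y_Q)\log(1/z_*).\tag{6}$$
This is decreasing in $y$ and vanishes at $y_*>y_Q$. Also $\partial_zR=-\log z\cdot\partial_zq>0$ for $z<1$, and $R(y,1)=\Lambda(y,1)$. In particular $y_Q\in Y$.

It follows that $z(y)=z_*$ for $y\le y_*$. For $y>y_*$ in $Y$, $z(y)$ is the unique root of $R(y,\cdot)$ in $(z_*,1)$. By the implicit function theorem, $z(\cdot)$ is continuous, and smooth above $y_*$.

It is also strictly increasing above $y_*$. Indeed, $R$ is affine in $y$, and $R(0,z)>0$ for $z\in[z_*,1]$. So $R(y',z)=0$ implies $R(y,z)>0$ for all $y<y'$. Consequently $g$ is continuous and strictly increasing on $Y$.

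*Step 2: Termination.* We claim that $g(y)<y$ for $y>y_Q$ in $Y$. This is clear for $y\le y_*$. Suppose that $y>y_*$ and $g(y)\ge y$. Then $q(y,z)=y$ for some $z\in(z_*,z(y)]$, and $R(y,z)\le0$. Since $y<q(y,1)$, we have $y<y_K$.

Consider the concave function $G(y')=\inf_{z'>0}\{\Lambda(y',z')-y'\log z'\}$. As $\Lambda$ is convex in $\log z'$, we have $G(y')=R(y',z')$ whenever $q(y',z')=y'$. Hence $G(y_Q)=\log\rho>0$ and $G(y_K)=\Lambda(y_K,1)>0$, while $G(y)\le0$. This contradicts concavity.

So $g$ maps $Y$ into itself, and its iterates converge to $y_Q$. By monotonicity they do so uniformly on compact subsets of $Y$. The number $\tau(y)$ of iterations needed to reach $[0,y_*]$ is bounded on such sets, and
$$f(y)=\bar f(g^{\tau(y)}(y))-\tau(y)\log\rho.$$

*Step 3: Concavity.* The equation $R(y_*,z_*)=0$ says that $\bar f(y_*)=\bar f(g(y_*))-\log\rho$. So the two branches of (5) agree at $y_*$, and $f$ is continuous. For $y>y_*$, differentiating $\Lambda(y,z(y))=g(y)\log z(y)$ gives $g'(y)=\chi(z(y))$, where
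$$\chi(z)=\frac{\log(N_1(z)/N_0(z))}{\log z}=1+\frac{\log(zN_0(z)/N_1(z))}{\log(1/z)}.$$
The second expression shows that $\chi(z_*)=1$ and that $\chi$ is strictly increasing on $[z_*,1)$. Away from the locally finite set of points where $\tau$ jumps, the chain rule gives $f'=-B$, where
$$B(y)=\log(1/z_*)\prod_{r\ge0}\chi\big(z(g^r(y))\big).$$
Only the first $\tau(y)$ factors differ from one. So $B$ is continuous, constant up to $y_*$ and strictly increasing afterwards. This proves (i). We record that
$$B(y)=\chi(z(y))\,B(g(y)).\tag{7}$$

*Step 4: Upper bound.* Let $Z_j^{(t)}$ be defined like $Z_j$, with $t$ in place of $T$. Let $\ell_y$ be the tangent line to $f$ at $y$, and put
$$\theta(y)=\frac{\log(1/z(y))}{B(g(y))}.$$
This function is positive and non-increasing, and equals $1$ for $y\le y_*$. We claim that for every $y\in Y$, every $t\ge\tau(y)$ and every agent $j$,
$$\Big(\mathbb E\big(Z_j^{(t)}\big)^{\theta(y)}\Big)^{1/\theta(y)}\le e^{k\ell_y(y_j)}.\tag{8}$$

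We use induction on $\tau(y)$. If $\tau(y)=0$, the claim is $\mathbb EZ_j^{(t)}\le\bar v_j$, which holds. Otherwise write $\theta=\theta(y)$, $z=z(y)$ and $\ell=\ell_{g(y)}$. Note that $\theta\le\theta(g(y))\le1$.

Split the trails from $j$ according to their first link. The rest of each trail avoids that link, so the sum over the remainders is independent of it. That sum only increases if we drop the restriction. Subadditivity of $x\mapsto x^\theta$ gives the first inequality below, and Jensen's inequality with the induction hypothesis gives the second:
$$\mathbb E\big(Z_j^{(t)}\big)^\theta\le\rho^{-k\theta}\sum_{j'}\bar A_{jj'}\,\mathbb E\big(Z_{j'}^{(t-1)}\big)^\theta\le\rho^{-k\theta}\sum_{j'}\bar A_{jj'}e^{k\theta\ell(y_{j'})}.$$
The line $\theta\ell$ has slope $\log z$. By (3), the right side equals $e^{k\theta\tilde\ell(y_j)}$ for the affine function
$$\tilde\ell(y')=\ell(0)-\log\rho+\Lambda(y',z)/\theta.$$
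Its slope is $\chi(z)\log z/\theta$, which equals $-B(y)$ by (7). Since $\Lambda(y,z)=g(y)\log z$, its value at $y$ is $\ell(g(y))-\log\rho=f(y)$. So $\tilde\ell=\ell_y$, which proves (8).

Taking $j=i$, $y=y_i$ and $t=T$ gives $\Pr(Z_i>ke^{kf(y_i)})\le k^{-\theta(y_i)}$. This tends to zero uniformly on compact subsets of $Y$. Lemma 2 gives the upper bound in (ii).

*Step 5: Lower bound.* Consider a step that moves from a value $a$ to a value $b$ with probability proportional to $P_{ab}z^{\mathbf 1\{b\text{ in the minority}\}}$. From minority share $y$, it leads to share $q(y,z)$ and has rate $R(y,z)$. Its cost is
$$\log\rho+\bar f(y)-\bar f(q(y,z))-R(y,z).$$
For $z=z_*$ this is a $Q$-step and the cost is zero.

Let $\xi$ be the Markov plan from $x^i$ whose step $r$ uses $z=z(g^{r-1}(y_i))$. Its rates are non-negative, so it is admissible. Its first $\tau(y_i)$ steps have rate zero, and the rest are $Q$-steps.

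Choose a length $t\geq1$, uniform over the compact set, with $g^t(y_i)\le(y_Q+y_*)/2$. The costs telescope to $\bar f(y_i)-f(y_i)$. Under $Q$ the minority share moves monotonically toward $y_Q$, so (6) shows that the last marginal is $(\frac12\log\rho)$-safe. Under $K$ it moves monotonically toward $y_K$, so $\underline d(x^i)\ge\min\{\Lambda(y_i,1),\Lambda(y_K,1)\}$, which is bounded away from zero. Lemma 3 and Theorem 1(i) give the lower bound in (ii).

If $\limsup y_i<y_*$, then (6) shows that $x^i$ is $\nu$-safe for a fixed $\nu>0$ and all large $k$. Part (iii) follows from the last statement of Lemma 3 and Theorem 1(iii). ∎

**Proof of Corollary 1.** For a uniformly chosen agent, $ky_i$ is binomial with parameters $k$ and $s$, and $s$ is interior to $Y$. By Theorem 3(ii), the expected fraction of agents violating $\log v_i=kf(y_i)+O(\log k)$ tends to zero. The normal limit follows from the central limit theorem and the differentiability of $f$.

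In particular, the $\alpha/2$ and $\alpha$ quantiles of centrality are both $e^{kf(s)+O_P(\sqrt k)}$. The bottom $\lfloor\alpha n\rfloor$ agents thus hold total centrality $ne^{kf(s)+O_P(\sqrt k)}$.

It remains to show that $\|v\|_1=e^{O_P(1)}\|\bar v\|_1$, where $\|\bar v\|_1=\|u\|_1^k$. The upper bound follows from Lemma 2 and $\mathbb EZ_i\le\bar v_i$. An agent drawn with probability proportional to $\bar v_i$ has minority share converging in probability to $\hat y=m_1u_1/\|u\|_1<s$. So the lower bound follows from Theorem 3(iii) once we show $\hat y<y_*$, or equivalently $R(\hat y,z_*)>0$.

One $Q$-step sends the law $u/\|u\|_1$ to the law $(d_bu_b/(\rho\|u\|_1))_b$. Hence $\rho=(1-\hat y)d_0+\hat yd_1$ and $q(\hat y,z_*)=\hat yd_1/\rho$. It follows that
$$R(\hat y,z_*)=\log\rho-\frac{d_0-d_1}{\rho}\cdot\hat y(1-\hat y)\log(1/z_*).$$
Since $\hat y<s<1/2$, we have
$$\frac{d_0-d_1}\rho\le\frac{2(d_0-d_1)}{d_0+d_1}\le\log\frac{d_0}{d_1},\qquad \log\frac1{z_*}=\int_{\hat y}^s\frac{dy}{y(1-y)}\le\frac{s-\hat y}{\hat y(1-\hat y)}.$$
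Concavity of the logarithm and $\Lambda(s,1)>0$ give $\log\rho\ge\Lambda(\hat y,1)>(s-\hat y)\log(d_0/d_1)$. Combining these bounds, $R(\hat y,z_*)>0$. ∎

**Proof of Proposition 1.** Let $h=\log(1/p_d)\to\infty$. The assumption on $p_s$ gives $m_0p_s>1$ and $\Gamma s<1$. Since $m_0p_s\le\rho\le d_0\to m_0p_s$ and $d_1\to m_1p_s$, condition (2) eventually holds.

Next, $z_*=m_0p_d/(\rho-m_1p_s)$ is of order $p_d$. Also $u_0\to m_0^{-1/2}$ and $\rho_2/\rho\to m_1/m_0$. So $y_*\to0$ and $\bar f(s)/h\to-s$.

Fix $y\in(0,s]$ and let $a=(1-\Gamma y)\log(m_0p_s)>0$. Take $z=\zeta hp_d$ for a fixed $\zeta>0$, which eventually lies in $(z_*,1)$. Then $N_0(z)\to m_0p_s$, $N_1(z)/z\to m_1p_s$, and $\log z\sim-h$. Moreover,
$$h\,(y-q(y,z))=h\Big(\frac{ym_0p_d}{N_1(z)}-\frac{(1-y)m_1p_dz}{N_0(z)}\Big)\to\frac{ym_0}{m_1p_s\zeta}.$$
Hence
$$R(y,z)=(1-y)\log N_0(z)+y\log\frac{N_1(z)}z+(y-q(y,z))\log z\ \to\ a-\frac{ym_0}{m_1p_s\zeta}.$$
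Both $R$ and $q$ are increasing in $z$. So $z(y)/(hp_d)$ converges to the value of $\zeta$ at which this limit vanishes. It follows that $h(y-g(y))\to a$ and $\chi(z(y))\to1$.

By (5) and concavity,
$$B(g(y))\,(y-g(y))\le\log\rho\le B(y)\,(y-g(y)).$$
Together with (7), this gives $B(y)/h\to1/(1-\Gamma y)$. Finally, $f(s)=\log u_0-\int_0^sB(y)\,dy$, and $0\le B(y)\le B(s)$ on $[0,s]$. Bounded convergence gives the stated limit. ∎

**Proof of Corollary 2.** (i) The ratio $z_*$ is the positive root of $m_0p_d-(m_0-m_1)p_sz-m_1p_dz^2$, so it decreases in $p_s$. Therefore $u/\|u\|_1$ is a convex combination of $u'/\|u'\|_1$ and the uniform distribution. In particular, it is the image of $u'/\|u'\|_1$ under a doubly stochastic matrix. The $k$-th Kronecker power of that matrix is doubly stochastic and maps $\bar v'/\|\bar v'\|_1$ to $\bar v/\|\bar v\|_1$. This implies Lorenz dominance.

(ii) The parameter $\Gamma$ is strictly decreasing in $p_s$. By Proposition 1, the value of $f(s)$ under $p_s'$ exceeds its value under $p_s$ by an amount that tends to infinity as $p_d\to0$. Both $\|u\|_1$ and $\|u'\|_1$ lie in $[1,\sqrt m]$. So for every small enough $p_d$, Corollary 1 shows that $k^{-1}\log(S_\alpha'/S_\alpha)$ converges in probability to a positive constant that does not depend on $\alpha$. ∎
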